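# Minimax Optimality of Kernel ODE Transport with a Fixed MMD Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that kernel ODE (KODE) transport, trained by minimizing a maximum mean discrepancy (MMD) with a fixed kernel, is minimax optimal in total variation, Kullback–Leibler divergence, and, in dimension at least three, Wasserstein distance. No logarithmic factors are lost. The bounds are oracle inequalities that account for inducing points, sampling, and model misspecification. They cover the Laplace and Matérn kernels on bounded domains, and also the Gaussian kernel on the torus, for which a bound on the MMD error gives only a logarithmic rate. When the reference measure lives on a submanifold, the Wasserstein rate is that of the intrinsic dimension. The kernel determines how small the training loss must be made, and we identify this level up to constants.

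## 1. Introduction

Generative modeling asks for new samples from a probability measure $\nu$ that is known through $N$ independent observations. Transport methods fix a reference measure $\eta$ and fit a map $T$ so that the pushforward $T\#\eta$ is close to the data. The MMD is a popular loss for this purpose because it has a closed form on point clouds and needs neither a likelihood nor a discriminator [10, 17]. Pandey, Hosseini, Batlle, and Owhadi [24] combined it with flows of vector fields from a reproducing kernel Hilbert space (RKHS). They called the method KODE and bounded its error, measured in the same MMD, by a discretization term, a sampling term of order $N^{-1/2}$, and a misspecification term.

The MMD is, however, a weak metric. Two periodic densities with $\beta$ bounded derivatives can be $N^{-1/2}$ apart in Gaussian MMD and $(\log N)^{-\beta/2}$ apart in total variation (TV). Such a bound therefore leaves open whether the method learns its target at a useful rate, and it suggests that the kernel must be tuned to $N$ or learned adversarially. The choice of this kernel and the behavior of the penalized form of KODE are among the open questions of [24].

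In this article we prove that a fixed kernel already gives the best rate available to any estimator. Subsection 1.1 states the results, Subsection 1.2 compares them with earlier work, and Subsection 1.3 describes the remaining sections.

### 1.1. Summary of contributions

Let $d\ge2$. The domain $\Omega$ is either a bounded connected Lipschitz open subset of $\mathbb X=\mathbb R^d$ (the *Euclidean case*) or all of $\mathbb X=\mathbb R^d/2\pi\mathbb Z^d$ (the *periodic case*). Put $\Gamma=[0,1]\times\Omega$. We identify measures with their densities and assume that $\eta$ is smooth and positive on $\overline\Omega$.

Fix an integer $k>d/2+1$ and let $\beta=k-1$. Let $\mathcal Q$ be an RKHS that coincides, up to equivalence of norms, with
$$\{v\in H^k([0,1]\times\mathbb X;\mathbb R^d): v=0\text{ outside }\Gamma\}.$$
A space-time Matérn kernel conditioned to vanish outside $\Gamma$ is an example. Write $T_v$ for the time-one flow of $v\in\mathcal Q$, and $\rho_v=T_v\#\eta$.

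For a finite set of inducing points $S\subset\Gamma$, let $\mathcal Q^S$ be the span of the kernel sections at $S$, and let $h_S=\sup_{z\in\Gamma}\operatorname{dist}(z,S)$ be the fill distance. We also allow $S=\Gamma$, meaning $\mathcal Q^S=\mathcal Q$. The closed balls of radius $r$ in these spaces are $\mathcal Q_r$ and $\mathcal Q_r^S$. Given empirical measures $\eta^N,\nu^N$ of $N$ i.i.d. samples each, the estimator of [24] is
$$\hat v\in\operatorname*{arg\,min}_{v\in\mathcal Q^S_r}\mathcal L(v),\qquad \mathcal L(v):=\mathrm{MMD}_K(T_v\#\eta^N,\nu^N).\tag{1.1}$$

Let $\mathcal Z$ be the space of finite signed measures on $\overline\Omega$ of total mass zero. Put $\|\zeta\|_K^2=\iint K\,d\zeta\,d\zeta$, so that $\mathrm{MMD}_K(\mu,\mu')=\|\mu-\mu'\|_K$.

**Assumption 1.1.** There are $\tau>d/2$ and $A\ge1$ such that the following holds on $\mathcal Z$.

- In the Euclidean case, $A^{-1}\|\zeta\|_{H^{-\tau}}\le\|\zeta\|_K\le A\|\zeta\|_{H^{-\tau}}$. We set $\sigma_n=n^{-\tau}$.
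- In the periodic case, $\|\zeta\|_K^2=\sum_{\omega\ne0}\kappa(|\omega|)|\hat\zeta(\omega)|^2$, where $\kappa>0$ and $y^{2\tau}\kappa(y)\le A^2x^{2\tau}\kappa(x)$ for $y\ge x\ge1$. We set $\sigma_n=\kappa(n)^{1/2}$.

The first condition holds for all Matérn kernels. With $\tau=(d+1)/2$ it holds for the energy distance and for the Laplace kernel used in the experiments of [24]. The second holds for the periodic versions of these kernels, and also for the Gaussian and inverse multiquadric kernels.

**Main Theorem 1.** *There is $c_0\in(0,1)$, depending only on $\mathcal Q$, with the following property. Let $r,B>0$, let $\nu$ be any probability density on $\Omega$ bounded by $B$, and put $n_N=N^{1/(2\beta+d)}$. With probability at least $1-4e^{-n_N}$, for all $S$ and all kernels satisfying Assumption 1.1 with given $\tau,A$, every minimizer in (1.1) satisfies*
$$\|\rho_{\hat v}-\nu\|_{L^2}\le C\Big[h_S^{\beta}+N^{-\frac{\beta}{2\beta+d}}+\inf_{v\in\mathcal Q_{c_0r}}\|\rho_v-\nu\|_{L^2}\Big]\tag{1.2}$$
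*and, if $d\ge3$,*
$$W_2(\rho_{\hat v},\nu)\le C\Big[h_S^{\beta+1}+N^{-\frac{\beta+1}{2\beta+d}}+\inf_{v\in\mathcal Q_{c_0r}}W_2(\rho_v,\nu)\Big].\tag{1.3}$$
*The constant $C$ depends only on $\Omega,\eta,\mathcal Q,r,B,\tau,A$.*

*In the periodic case, if $\eta^N$ is replaced by $\eta$ in (1.1), then (1.2) holds simultaneously for all continuous kernels with positive nonincreasing $\kappa$, with a constant that does not depend on the kernel.*

We make four comments.

1. The powers of $N$ are minimax optimal over the model class (Proposition 2.14). They are attained with about $N^{(d+1)/(2\beta+d)}$ quasi-uniform inducing points.
2. Since $\rho_{\hat v}$ is bounded below, (1.2) controls TV and the square root of $\mathrm{KL}(\nu\,\|\,\rho_{\hat v})=\mathrm{KL}(T_{\hat v}^{-1}\#\nu\,\|\,\eta)$. Thus forward training in MMD also gives a rate-optimal backward, or normalizing, flow.
3. The kernel may be chosen using the data, because the bounds hold for all the kernels at once.
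4. The statement is informative even with infinite data. Projecting onto the model in MMD is, up to constants in the error and the radius, as good as projecting in $L^2$ or $W_2$.

Our second result concerns references of lower dimension, a setting left aside in [24]. Here the generated measure and the target are typically mutually singular.

**Main Theorem 2.** *In the Euclidean case, let $\eta$ instead be a smooth positive density on a smooth closed connected submanifold $\mathcal M\subset\Omega$ of dimension $3\le m<d$. Put $\beta=k-1-(d-m)/2$ and $n_N=N^{1/(2\beta+m)}$. Suppose Assumption 1.1 holds with $\tau\le k$, as it does for the Laplace kernel. For every $r>0$ there are $C,p_0>0$ such that, if $\nu=\rho_{v^\dagger}$ with $v^\dagger\in\mathcal Q_{c_0r}$ and $h_S\le N^{-p_0}$, then with probability at least $1-2e^{-n_N}$ every minimizer in (1.1) satisfies*
$$W_2(\rho_{\hat v},\nu)\le CN^{-\frac{\beta+1}{2\beta+m}}.$$

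The target now lives on an unknown submanifold of class $H^{\beta+1}$, and the rate is again minimax optimal. For well-specified targets, both theorems extend to the penalized problem (Corollary 2.13).

The usual analysis compares $\hat v$ with the true velocity field, whose training loss is of order $N^{-1/2}$. We compare it with a field that also fits the sampling noise. The ball $\mathcal Q^S_r$ has enough room to reproduce this noise up to frequencies of order $n_N$, and a fixed point theorem produces a field that does so. The minimizer must do at least as well, so it fits these frequencies too, however small the weights the kernel gives them. The norm constraint controls the higher frequencies. KODE therefore behaves like a projection estimator with the optimal cutoff.

### 1.2. Relevant literature

#### 1.2.1. Diffeomorphic matching and ODE models

Matching measures by RKHS flows under a kernel norm goes back to Glaunès, Trouvé, and Younes [13]. Sinkhorn losses are studied in [8], and MMD objectives for conditional transport in [20]. The three terms in (1.2) and (1.3) correspond to those in the main theorem of [24]. That theorem needs fewer assumptions on $\eta$ and $\mathcal Q$ but controls only the MMD. For ODE models trained by maximum likelihood, nearly minimax rates for density estimation are proved in [21].

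#### 1.2.2. Minimum MMD estimation

Bounds of order $N^{-1/2}$ in the training metric appear in [4, 6]. They can be transferred to stronger metrics by comparison inequalities such as those of [31]. The closest work to Main Theorem 1 is by Gerber, Jiang, Polyanskiy, and Sun [12]. By this route they obtain the TV rate $N^{-\beta/(2\beta+d+1)}$ for the energy distance, and the minimax rate up to logarithms for a kernel that varies with $N$. Proposition 2.15 shows that the former rate cannot be improved if the loss is only driven down to $N^{-1/2}$.

Our mechanism has linear predecessors: regularized fitting of the empirical distribution function [30, Ch. 7] and regularization in Hilbert scales [22]. It is also related to estimators that match a prescribed number of moments [2]. To our knowledge, exact minimax rates in strong metrics were not known for nonlinear generators trained with a fixed MMD.

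#### 1.2.3. Connections to minimax theory

Optimal Wasserstein rates are attained by explicit smoothing in [23] and, on unknown manifolds, in [9]. Related results for adversarial losses appear in [18, 27]. Stéphanovitch, Aamari, and Levrard [26] prove optimality up to logarithms for adversarial generators with discriminator classes adapted to $N$. Their interpolation inequality between Hölder metrics for measures on different submanifolds is the model for Proposition 2.11.

### 1.3. Outline

Section 2 contains the proofs. After a review of standard tools, it treats Main Theorem 1, Main Theorem 2, the penalized problem, and lower bounds. Section 3 discusses open questions.

## 2. Theory

Constants $c,C>0$ may change from line to line. They depend on the fixed quantities in the main theorems, and on a radius $R$ when one appears. They never depend on $N$, $S$, $\nu$, or the frequency parameter $n\ge1$.

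### 2.1. Brief review of Sobolev flows and kernel interpolation

Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $\|f\|_{H^s}^2=\int\langle\omega\rangle^{2s}|\hat f|^2d\omega$, where the Fourier transform on $\mathbb X$ is unitary and the integral is a sum in the periodic case. Let $H_0^s$ be the subspace of functions vanishing outside $\Omega$. Let $P_n$ be the projection onto frequencies $|\omega|\le n$. Since $\beta>d/2$, the space $H^\beta$ is an algebra on which smooth functions act smoothly by composition.

Call a family of orientation-preserving $C^1$ diffeomorphisms $\Phi$ of $\mathbb X$ *bounded* if $\|\Phi-\mathrm{id}\|_{H^k}$ and $1/\det D\Phi$ are uniformly bounded.

**Lemma 2.1** ([5, 15]). *The members of a bounded family are uniformly Lipschitz and satisfy $\|f\circ\Phi\|_{H^s}\le C\|f\|_{H^s}$ for $0\le s\le k$. Their inverses and pairwise compositions form bounded families. The flow maps between any two times of the fields in $\mathcal Q_R$ form a bounded family.*

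We have $\rho_v=(\eta\circ T_v^{-1})\det DT_v^{-1}$, and $T_v$ is the identity outside $\Omega$. The lemma and Grönwall's inequality therefore give, for $v,v'\in\mathcal Q_R$,
$$C^{-1}\le\rho_v\le C\ \text{ on }\Omega,\qquad\|\rho_v-\eta\|_{H^\beta}\le C,\qquad\|T_v-T_{v'}\|_\infty\le C\|v-v'\|_\infty.\tag{2.1}$$
The ball $\mathcal Q^S_R$ is compact in the uniform norm, so minimizers in (1.1) exist.

Let $\Pi_S$ be the orthogonal projection onto $\mathcal Q^S$. Since $v-\Pi_Sv$ vanishes on $S$, the sampling inequality of [1] gives the next lemma. Its second bound uses $k-(d+1)/2\ge1$.

**Lemma 2.2.** *There is $h_0>0$ such that, for $h_S\le h_0$,*
$$\|v-\Pi_Sv\|_{L^2(\Gamma)}\le Ch_S^k\|v\|_{\mathcal Q},\qquad\|v-\Pi_Sv\|_\infty\le Ch_S\|v\|_{\mathcal Q}.$$

The following comparison comes from [19, 25], together with the Poincaré inequality and Sobolev extension on $\Omega$.

**Lemma 2.3.** *Let $p,p'$ be probability densities on $\Omega$. If $p\ge c$, then $W_2(p,p')\le C\|p-p'\|_{H^{-1}}$. The same holds on a closed connected manifold. If $p,p'\le C$ on $\Omega$, then $\|p-p'\|_{H^{-1}}\le C'W_2(p,p')$.*

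### 2.2. Error analysis

We first establish three properties of the model: flows can be concatenated, small density perturbations can be realized, and densities depend stably on the velocity.

**Lemma 2.4.** *There are $c_0\in(0,1)$ and a linear map $(v_1,v_2,v_3)\mapsto v$, continuous in the uniform norm, such that $T_v=T_{v_3}\circ T_{v_2}\circ T_{v_1}$ and $\|v\|_{\mathcal Q}\le c_0^{-1}\max_i\|v_i\|_{\mathcal Q}$.*

*Proof.* Let $\vartheta_i$ increase smoothly from $0$ to $1$, with $\vartheta_i'$ supported in $((i-1)/3,i/3)$. The field $v(t,x)=\sum_i\vartheta_i'(t)v_i(\vartheta_i(t),x)$ has the required flow. Its derivatives of order at most $k$ are sums of terms $\alpha(t)(\partial^\gamma v_i)(\vartheta_i(t),x)$ with $\alpha$ smooth and $|\gamma|\le k$.

If $|\gamma|<k$, such a term is bounded in $L^2$ because $\partial^\gamma v_i\in H^1([0,1];L^2)\subset C([0,1];L^2)$. If $|\gamma|=k$, then $\alpha$ is a positive integer power of $\vartheta_i'$, and the substitution $t'=\vartheta_i(t)$ gives the bound. ∎

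The next lemma is a space-time version of the local step of Dacorogna and Moser [7]. The velocity must have one more derivative than the density, which Moser's usual flow does not provide.

**Lemma 2.5.** *For every sufficiently small $g\in H_0^\beta$ with $\int g=0$ there is $u_g\in\mathcal Q$ with $\rho_{u_g}=\eta+g$ and $\|u_g\|_{\mathcal Q}\le C\|g\|_{H^\beta}$. The map $g\mapsto u_g$ is continuous from $H^\beta$ to the uniform norm.*

*Proof.* For a small vector field $w\in H_0^k$, the map $\mathrm{id}+w$ is a diffeomorphism preserving $\Omega$. Hence
$$G(w)=\eta(\cdot+w)\det(I+Dw)-\eta$$
defines a smooth map into the mean-zero subspace of $H_0^\beta$. Its derivative at zero is $w\mapsto\operatorname{div}(\eta w)$. The divergence has a bounded right inverse from this subspace to $H_0^k$, namely Bogovskii's operator [11, Sec. III.3] or, on the torus, $\nabla\Delta^{-1}$. The inverse function theorem gives a solution of $G(w)=g$ that depends continuously on $g$ and satisfies $\|w\|_{H^k}\le C\|g\|_{H^\beta}$. Thus $\mathrm{id}+w$ pushes $\eta+g$ to $\eta$.

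Put $\Phi_t=\mathrm{id}+(1-t)w$ and $u(t,\cdot)=-w\circ\Phi_t^{-1}$. The flow of $u$ is $\Phi_t\circ\Phi_0^{-1}$, so $\rho_u=\eta+g$. The field $u$ depends continuously on $w$ in the uniform norm, and Lemma 2.1 gives $\sup_t\|u(t)\|_{H^k}\le C\|w\|_{H^k}$.

Since $u$ is constant along its trajectories, $\partial_tu=-(u\cdot\nabla)u$. Differentiate this identity in time and use the Sobolev product rule
$$H^{k-i}\cdot H^{k-1-l}\subset H^{k-1-i-l},\qquad i+l\le k-1.$$
By induction, $\sup_t\|\partial_t^ju\|_{H^{k-j}}\le C\|w\|_{H^k}$ for $j\le k$, first for smooth $w$ and then by approximation. Take $u_g=u$. ∎

**Lemma 2.6.** *For $v,v'\in\mathcal Q_R$ we have $\|\rho_v-\rho_{v'}\|_{H^{-1}}\le C\|v-v'\|_{L^2(\Gamma)}$.*

*Proof.* For a test function $f$, let $f_t$ be its composition with the flow of $v$ from time $t$ to time $1$. Then $\partial_tf_t+v\cdot\nabla f_t=0$. Let $\mu_t$ be the image of $\eta$ under the flow of $v'$ up to time $t$. Differentiating $\int f_t\,d\mu_t$ gives
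$$\int f(\rho_{v'}-\rho_v)=\int_0^1\!\!\int\nabla f_t\cdot(v'-v)\,d\mu_t\,dt.$$
By Lemma 2.1, $\mu_t$ has bounded density and $\|f_t\|_{H^1}\le C\|f\|_{H^1}$. The Cauchy–Schwarz inequality finishes the proof. ∎

We now introduce the norm in which noise is measured. Fix $b\in\{0,1\}$ with $b<d/2$. The choice $b=0$ will give (1.2), and $b=1$ will give (1.3). Put $a=\min\{\tau,\beta\}>d/2$ and define
$$\Lambda_n(\omega)=\langle\omega\rangle^b\big(1+\langle\omega\rangle/n\big)^{a-b},\qquad\|\zeta\|_n^2=\int\Lambda_n^{-2}|\hat\zeta|^2d\omega.$$
This norm increases with $n$. Comparing weights gives
$$c\|P_n\zeta\|_{H^{-b}}\le\|\zeta\|_n\le\|\zeta\|_{H^{-b}},\qquad\|\zeta\|_n\le n^{1-b}\|\zeta\|_{H^{-1}}.\tag{2.2}$$
Its dual norm is equivalent, uniformly in $n$, to $\|f\|_{H^b}+n^{b-a}\|f\|_{H^a}$. Hence multiplication by a fixed smooth cutoff is uniformly bounded for $\|\cdot\|_n$, and Lemma 2.1 gives
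$$\|T_v\#\zeta\|_n\le C\|\zeta\|_n\qquad\text{for all }v\in\mathcal Q_R.\tag{2.3}$$
This deterministic bound lets us treat the empirical reference even though $\hat v$ depends on it.

**Lemma 2.7.** *Let $\mu$ be a probability density bounded by a constant. With probability at least $1-e^{-n_N}$, we have $\|\mu^N-\mu\|_n\le Cn_N^{-\beta-b}$ for all $n\le n_N$.*

*Proof.* It suffices to take $n=n_N$. Since $b<d/2<a$,
$$U^2:=\sup_x\|\delta_x\|_n^2\le C\int\Lambda_n^{-2}d\omega\le Cn^{d-2b}.$$
By independence, $Z=\|\mu^N-\mu\|_n$ satisfies $\mathbb EZ^2\le U^2/N$. Moreover, $Z$ is the supremum of $\int f\,d(\mu^N-\mu)$ over a separable class of functions with $\|f\|_\infty\le U$ and $\|f\|_{L^2}\le1$. Their variances under $\mu$ are bounded. Talagrand's inequality [3] therefore gives, with probability at least $1-e^{-n}$,
$$Z\le2\,\mathbb EZ+C\sqrt{n/N}+CUn/N.$$
Since $d-2b\ge1$ and $n\le\sqrt N$, this is at most $Cn^{d/2-b}N^{-1/2}=Cn^{-\beta-b}$. ∎

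**Lemma 2.8.** *There are linear maps $J_n$ from $\mathcal Z$ to the mean-zero functions in $C_c^\infty(\Omega)$ such that*
$$\|J_n\zeta\|_{H^s}\le C_sn^{s+b}\|\zeta\|_n\qquad(s\ge0).\tag{2.4}$$
*In the periodic case $J_n=P_n$. Under Assumption 1.1,*
$$\|\zeta-J_n\zeta\|_K\le C\sigma_nn^b\|\zeta\|_n,\qquad\|P_n\zeta\|_{H^{-b}}\le C\sigma_n^{-1}n^{-b}\|\zeta\|_K.\tag{2.5}$$

*Proof.* We use that $\Lambda_n\le Cn^b$ for $|\omega|\le n$ and $\Lambda_n\le Cn^b(|\omega|/n)^a$ for $|\omega|>n$. In the periodic case, (2.4) follows at once. Since $b<a\le\tau$, Assumption 1.1 gives
$$\kappa(|\omega|)\le A^2\sigma_n^2(n/|\omega|)^{2a}\quad(|\omega|>n),\qquad\kappa(|\omega|)\ge A^{-2}\sigma_n^2(n/|\omega|)^{2b}\quad(1\le|\omega|\le n).$$
These are the two inequalities in (2.5), frequency by frequency.

In the Euclidean case, the Lipschitz property provides a finite smooth partition of unity $\{\chi_j\}$ on $\overline\Omega$ and open truncated cones $\mathcal C_j$ with vertex $0$ such that $(\operatorname{supp}\chi_j\cap\overline\Omega)+\mathcal C_j\subset\Omega$. Choose $\psi_j\in C_c^\infty(\mathcal C_j)$ with integral one and vanishing moments of orders $1,\dots,\lceil\tau\rceil$. Set
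$$J_n\zeta=\sum_jn^d\psi_j(n\,\cdot)*(\chi_j\zeta).$$
This function has mean zero and compact support in $\Omega$. The $j$th convolution has multiplier $M_j(\omega/n)$, where $M_j$ is a Schwartz function and $|1-M_j(\omega)|\le C\min\{1,|\omega|^\tau\}$. Hence
$$\langle\omega\rangle^s|M_j(\omega/n)|\Lambda_n\le C_sn^{s+b},\qquad\langle\omega\rangle^{-\tau}|1-M_j(\omega/n)|\Lambda_n\le Cn^{b-\tau}.$$
Since $\|\chi_j\zeta\|_n\le C\|\zeta\|_n$, this proves (2.4) and the first part of (2.5). The second part is $\|P_n\zeta\|_{H^{-b}}\le Cn^{\tau-b}\|\zeta\|_{H^{-\tau}}$. ∎

The next two propositions are deterministic. Let $\eta'$ be a probability measure and $\nu'$ a finite signed measure of mass one, both on $\overline\Omega$. Write $e(v)=T_v\#\eta'-\nu'$ for the residual. We assume that for some $v^\dagger\in\mathcal Q_{c_0r}$ and $n\ge1$,
$$\|\eta'-\eta\|_n+\|\nu'-\rho_{v^\dagger}\|_n+h_S^{\beta+b}\le\theta\,n^{-\beta-b}.\tag{2.6}$$

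**Proposition 2.9.** *There is a constant $\theta\in(0,1)$ such that (2.6) implies the existence of $v^\star\in\mathcal Q_r^S$ and $\zeta\in\mathcal Z$ with*
$$e(v^\star)=\zeta-J_n\zeta,\qquad\|\zeta\|_n\le Cn^{-\beta-b}.$$
*In particular, $\|e(v^\star)\|_K\le C\sigma_nn^{-\beta}$ under Assumption 1.1.*

*Proof.* Let $\mathcal G$ be the closed ball of a small radius $c_1$ in the mean-zero subspace of $H_0^\beta$. For $g\in\mathcal G$, put $g'=(g\circ T_{v^\dagger})\det DT_{v^\dagger}$. Then $T_{v^\dagger}\#g'=g$ and $\|g'\|_{H^\beta}\le Cc_1$. Fix $c_1$ so small that Lemma 2.5 applies to $g'$ and $\|u_{g'}\|_{\mathcal Q}\le c_0r$. Applying Lemma 2.4 to $(0,u_{g'},v^\dagger)$ gives
$$v_g\in\mathcal Q_r,\qquad\rho_{v_g}=\rho_{v^\dagger}+g.$$

Put $\bar v_g=\Pi_Sv_g\in\mathcal Q_r^S$. Then $e(\bar v_g)=g+\zeta(g)$, where
$$\zeta(g)=T_{\bar v_g}\#(\eta'-\eta)+(\rho_{\bar v_g}-\rho_{v_g})+(\rho_{v^\dagger}-\nu')\in\mathcal Z.$$
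For small $\theta$, (2.6) gives $h_S\le h_0$ and $nh_S\le1$. By (2.2) and Lemmas 2.2 and 2.6, the middle term has $\|\cdot\|_n$ norm at most $Cn^{1-b}h_S^{\beta+1}\le Ch_S^{\beta+b}$. Together with (2.3) and (2.6), this yields
$$\|\zeta(g)\|_n\le C\theta n^{-\beta-b}\qquad\text{for every }g\in\mathcal G.$$

By (2.4) with $s=\beta$, the map $\Psi(g)=-J_n\zeta(g)$ sends $\mathcal G$ into itself once $\theta$ is small. By (2.4) with $s=\beta+1$, its range is relatively compact.

The map $\Psi$ is also continuous. The field $v_g$ depends continuously on $g$ in the uniform norm. So does $\bar v_g$, which either equals $v_g$ or depends linearly on finitely many of its values. By (2.1), the Fourier transform of $\zeta(g)$ is continuous in $g$ at each frequency. It is uniformly bounded and $\Lambda_n^{-2}$ is integrable, so dominated convergence gives continuity in $\|\cdot\|_n$.

Schauder's theorem now gives $g=-J_n\zeta(g)$. Take $v^\star=\bar v_g$ and $\zeta=\zeta(g)$. The last claim follows from (2.5). ∎

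In the periodic case, $v^\star$ matches all Fourier coefficients of the data up to frequency $n$ *exactly*. This is what makes the Gaussian kernel accessible. The loss of $v^\star$ is then exponentially small in $n^2$, although the interpolation error of the inducing points is only polynomially small.

**Proposition 2.10.** *Under (2.6), every $v\in\mathcal Q_R$ satisfies*
$$\|\rho_v-\rho_{v^\dagger}\|_{H^{-b}}\le\|P_ne(v)\|_{H^{-b}}+Cn^{-\beta-b}.\tag{2.7}$$
*Under Assumption 1.1, the right side is at most $Cn^{-b}\big(\sigma_n^{-1}\|e(v)\|_K+n^{-\beta}\big)$.*

*Proof.* Let $D=\rho_v-\rho_{v^\dagger}$. By (2.1), $\|(I-P_n)D\|_{H^{-b}}\le Cn^{-\beta-b}$. For the low frequencies, apply $P_n$ to
$$D=e(v)-T_v\#(\eta'-\eta)+(\nu'-\rho_{v^\dagger})$$
and use (2.2), (2.3), and (2.6). This proves (2.7). The last claim follows from (2.5). ∎

*Proof of Main Theorem 1.* Work on the event where Lemma 2.7 holds for $\eta$ and $\nu$ and for each allowed $b$. This event does not depend on $S$ or on the particular kernel. Take $\eta'=\eta^N$, $\nu'=\nu^N$, and any $v^\dagger\in\mathcal Q_{c_0r}$. Put
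$$\mathcal E=h_S^{\beta+b}+n_N^{-\beta-b}+\|\rho_{v^\dagger}-\nu\|_{H^{-b}}.$$
For $1\le n\le n_N$, the left side of (2.6) is at most $C_1\mathcal E$ with $C_1\ge1$. Define $n$ by $\theta n^{-\beta-b}=C_1\mathcal E$, so that $n\le n_N$. We claim that
$$\|\rho_{\hat v}-\nu\|_{H^{-b}}\le C\mathcal E.\tag{2.8}$$

If $n<1$, then $\mathcal E\ge c$, and (2.8) holds because both densities are bounded. Otherwise (2.6) holds. Optimality and Proposition 2.9 give
$$\mathcal L(\hat v)\le\mathcal L(v^\star)\le C\sigma_nn^{-\beta}.$$
Proposition 2.10 then gives $\|\rho_{\hat v}-\rho_{v^\dagger}\|_{H^{-b}}\le Cn^{-\beta-b}$, in which $\sigma_n$ has canceled. This proves (2.8). Taking the infimum over $v^\dagger$ yields (1.2) for $b=0$. For $b=1$, the two parts of Lemma 2.3 yield (1.3).

For the last assertion, take $\eta'=\eta$, $b=0$, and $a=\beta$. Choose $n$ and $v^\star$ as above, noting that their construction does not involve the kernel. Put $D=\rho_{\hat v}-\rho_{v^\star}$. Then $e(\hat v)=e(v^\star)+D$ and $e(v^\star)=(I-P_n)\zeta$. Expand the inequality $\|e(\hat v)\|_K^2\le\|e(v^\star)\|_K^2$ and use the monotonicity of $\kappa$ on both sides:
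$$\kappa(n)\|P_nD\|_{L^2}^2\le\|D\|_K^2\le2\kappa(n)\sum_{|\omega|>n}|\hat D||\hat\zeta|\le C\kappa(n)\,n^{-\beta}\|D\|_{H^\beta}\|\zeta\|_n.$$
Dividing by $\kappa(n)>0$ gives $\|P_ne(\hat v)\|_{L^2}=\|P_nD\|_{L^2}\le Cn^{-\beta}$. Now (2.7) gives (2.8). ∎

### 2.3. Reference measures of lower dimension

We turn to Main Theorem 2. Put $q=(d-m)/2$ and $\tau'=\tau-q$. Then $\beta=k-1-q>m/2$ and $\tau'>m/2>1$. In this setting we write $\sigma_n=n^{-\tau'}$.

Let $\varphi_j$ be orthonormal eigenfunctions of the Laplace–Beltrami operator on $\mathcal M$, with eigenvalues $-\omega_j^2$. They define $H^s(\mathcal M)$, $P_n$, and $\|\cdot\|_n$, where we now take $b=1$ and $a=\tau'$. The local Weyl bound $\sum_{\omega_j\le\ell}\varphi_j(x)^2\le C\ell^m$ for $\ell\ge1$ [14] gives $\|\delta_x\|_n^2\le Cn^{m-2}$ by dyadic summation. Thus Lemma 2.7 holds on $\mathcal M$ with the same proof.

We use the trace theorem [28]. For $0<s\le k$, restriction maps $H^{s+q}(\mathbb R^d)$ boundedly to $H^s(\mathcal M)$. It has a bounded linear right inverse $E$, common to these $s$, whose values are supported in $\Omega$. Let $\pi$ be the nearest point projection onto $\mathcal M$, defined on a tubular neighborhood.

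Lemma 2.5 also holds for small mean-zero $g\in H^\beta(\mathcal M)$. For a small tangent field $w\in H^{\beta+1}(\mathcal M)$, let $\eta+G(w)$ be the pullback of $\eta$ under $\pi\circ(\mathrm{id}+w)$. Again $G$ is smooth and $DG(0)w=\operatorname{div}(\eta w)$, with right inverse $\eta^{-1}\nabla\Delta^{-1}$. Solve $G(w)=g$, and apply the rest of that proof to $E(\pi\circ(\mathrm{id}+w)-\mathrm{id})\in H^k_0$.

The additional ingredient is an inequality for measures with different supports.

**Proposition 2.11.** *Let $F$ range over a bounded family of diffeomorphisms equal to the identity outside $\Omega$. Let $p_1,p_2$ be probability densities on $\mathcal M$ with $p_i\ge c$ and $\|p_i\|_{H^\beta(\mathcal M)}\le C$. Then*
$$W_2(F\#p_1,p_2)\le C\,\|F\#p_1-p_2\|_{H^{-\tau}(\mathbb R^d)}^{(\beta+1)/(\beta+\tau')}.$$

*Proof.* Write the norm on the right as $n^{-\beta-\tau'}$. The claim is trivial if the norm vanishes or $n$ is bounded, so assume that $n$ is large.

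*Step 1: the supports are close.* Let $\delta=\max_{x\in\mathcal M}\operatorname{dist}(F(x),\mathcal M)$, attained at $x_0$. If $\delta>0$, take a rescaled bump $f\ge0$ supported in the ball of radius $\delta$ about $F(x_0)$ and equal to one on the ball of radius $\delta/2$. It vanishes on $\mathcal M$, and $\int f\,d(F\#p_1)\ge c\delta^m$. Moreover,
$$\|f\|_{H^\tau}\le C\delta^{d/2-\tau}=C\delta^{m/2-\tau'}.$$
Hence $\delta^{m/2+\tau'}\le Cn^{-\beta-\tau'}$. Since $\beta>m/2$, we have $n\delta\to0$ uniformly as $n\to\infty$.

*Step 2: $F(\mathcal M)$ is a graph over $\mathcal M$.* On $\mathcal M$, the function $\pi\circ F-F$ is bounded in $H^{\beta+1}$ and has uniform norm at most $\delta$. By interpolation it tends to zero in $H^{\beta+3/4}$. Therefore $E(\pi\circ F-F)$ is bounded in $H^k$ and tends to zero in $H^{k-1/4}\subset C^1$. For large $n$, the maps
$$\Phi=F+E(\pi\circ F-F)$$
thus form a bounded family of diffeomorphisms. Each maps $\mathcal M$ into itself, and hence onto itself, since $\mathcal M$ is closed and connected.

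On $\mathcal M$, put $u=F\circ\Phi^{-1}-\mathrm{id}$ and $p=\Phi\#p_1$. Then $\pi(y+u(y))=y$, $|u|\le\delta$, and $F\#p_1=(\mathrm{id}+u)\#p$. The density $p$ is the trace of $(Ep_1)\circ\Phi^{-1}$ times the Jacobian of $\Phi^{-1}|_{\mathcal M}$. Lemma 2.1 and the trace theorem give
$$\|u\|_{H^{\beta+1}(\mathcal M)}+\|p\|_{H^\beta(\mathcal M)}\le C,\qquad c\le p\le C.$$

*Step 3: test functions.* Put $z(x)=x-\pi(x)$. Fix a cutoff $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $0$ and supported within the tubular radius. For $1\le\ell\le n$ and $\varphi=P_\ell\varphi$, define
$$f_0=(\varphi\circ\pi)\,\chi(\ell z),\qquad f_i=\ell z_if_0\quad(1\le i\le d).$$
These functions are supported in a tube whose cross-sections have volume at most $C\ell^{-2q}$. Since $\|\varphi\|_{H^j}\le C\ell^j\|\varphi\|_{L^2}$, the Leibniz rule gives $\|f_i\|_{H^j}\le C\ell^{j-q}\|\varphi\|_{L^2}$ for $0\le i\le d$ and integers $0\le j\le k$. By interpolation, $\|f_i\|_{H^\tau}\le C\ell^{\tau'}\|\varphi\|_{L^2}$.

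By Step 1, $\chi(\ell u)=1$. The integrals of $f_0$ and $f_i$ against $F\#p_1-p_2$ are therefore $\int\varphi(p-p_2)$ and $\ell\int\varphi u_ip$. We obtain
$$\|P_\ell(p-p_2)\|_{L^2}\le C\ell^{\tau'}n^{-\beta-\tau'},\qquad\|P_n(pu)\|_{L^2}\le Cn^{-\beta-1}.$$

*Step 4: conclusion.* Multiply the first bound by $\ell^{-1}$ and sum over $\ell=n,n/2,\ldots\ge1$. Since $\tau'>1$, the sum is at most $Cn^{-\beta-1}$. The $H^\beta$ bound controls the frequencies above $n$, so $\|p-p_2\|_{H^{-1}}\le Cn^{-\beta-1}$. Also,
$$c\|u\|_{L^2}^2\le\langle pu,u\rangle=\langle P_n(pu),u\rangle+\langle pu,(I-P_n)u\rangle\le Cn^{-\beta-1}\|u\|_{L^2}.$$
Lemma 2.3 now gives $W_2(F\#p_1,p_2)\le\|u\|_{L^2(p)}+W_2(p,p_2)\le Cn^{-\beta-1}$. ∎

Main Theorem 2 follows from the next proposition by optimality of $\hat v$. Bounded values of $N$ are absorbed into the constant.

**Proposition 2.12.** *In the setting of Main Theorem 2, put $\ell_N=n_N^{-\beta-\tau'}$. For large $N$, with probability at least $1-2e^{-n_N}$:*

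1. *Some $v^\star\in\mathcal Q_r^S$ has $\mathcal L(v^\star)\le C\ell_N$.*
2. *Every $v\in\mathcal Q_R$ satisfies $W_2(\rho_v,\nu)\le C(\mathcal L(v)+\ell_N)^{(\beta+1)/(\beta+\tau')}$.*

*Proof.* Both $\mu_1=\eta^N$ and $\mu_2=T_{v^\dagger}^{-1}\#\nu^N$ are empirical measures of $\eta$. Work on the event where Lemma 2.7 holds for both. Let $n=c_2n_N$ with $c_2$ small, and put $g_i=P_n(\mu_i-\eta)$ and $p_i=\eta+g_i$. Comparing weights gives $\|g_i\|_{H^\beta}\le Cc_2^{\beta+1}$.

Fix $c_2$ so small that $p_i\ge\eta/2$, Lemma 2.5 applies, and the fields $-u_{g_1}(1-t,x)$ and $u_{g_2}$ belong to $\mathcal Q_{c_0r}$. Comparing weights again gives
$$\|g_i\|_{H^{-1}(\mathcal M)}\le Cn_N^{-\beta-1},\qquad\|\mu_i-p_i\|_{H^{-\tau'}(\mathcal M)}\le C\ell_N.$$
Use Lemma 2.3 for the first bound. For the second, use the duals of the trace theorem and of Lemma 2.1, recalling that $\tau\le k$. We obtain
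$$W_2(p_i,\eta)\le Cn_N^{-\beta-1},\qquad\|T_v\#(\mu_i-p_i)\|_{H^{-\tau}}\le C\ell_N\quad(v\in\mathcal Q_{\max\{r,R\}}).\tag{2.9}$$

Concatenate $-u_{g_1}(1-t,x)$, $u_{g_2}$, and $v^\dagger$ using Lemma 2.4. The resulting field $v'\in\mathcal Q_r$ pushes $p_1$ to $T_{v^\dagger}\#p_2$. Thus (2.9) gives $\mathcal L(v')\le C\ell_N$.

Fix $0<\alpha<\min\{1,\tau-d/2\}$. Sobolev embedding gives $\|\delta_x-\delta_y\|_{H^{-\tau}}\le C|x-y|^\alpha$. By Lemma 2.2 and Grönwall's inequality, replacing $v'$ by $v^\star=\Pi_Sv'$ changes the loss by at most $Ch_S^\alpha$. This proves the first claim with $p_0=(\beta+\tau')/(\alpha(2\beta+m))$.

For the second claim, put $F=T_{v^\dagger}^{-1}\circ T_v$. By (2.9) and Lemma 2.1,
$$\|F\#p_1-p_2\|_{H^{-\tau}}\le C(\mathcal L(v)+\ell_N).$$
All the maps involved are uniformly Lipschitz, so
$$W_2(\rho_v,\nu)\le C\big[W_2(\eta,p_1)+W_2(F\#p_1,p_2)+W_2(p_2,\eta)\big].$$
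Proposition 2.11 and (2.9) complete the proof. ∎

### 2.4. The penalized problem

The algorithm of [24] replaces the norm constraint by a penalty:
$$\hat v_\lambda\in\operatorname*{arg\,min}_{v\in\mathcal Q^S}\ \mathcal L(v)+\lambda\|v\|_{\mathcal Q}^2.\tag{2.10}$$
The same comparison field treats this problem, without any appeal to convex duality.

**Corollary 2.13.** *Let $\nu=\rho_{v^\dagger}$ with $v^\dagger\in\mathcal Q_{c_0r}$. Assume $h_S\le1/n_N$ in the setting of Main Theorem 1, or $h_S\le N^{-p_0}$ in that of Main Theorem 2. Let $n=c_3n_N$ for any sufficiently small constant $c_3$, and let $\lambda$ be within a constant factor of $\sigma_nn^{-\beta}$. For large $N$, every minimizer in (2.10) attains the rates in $N$ of the respective theorem, with the same probability.*

*Proof.* In the first setting, (2.6) holds for small $c_3$. Proposition 2.9, or Proposition 2.12 in the second setting, provides $v^\star\in\mathcal Q_r^S$ with $\mathcal L(v^\star)\le C\lambda$. Hence
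$$\mathcal L(\hat v_\lambda)+\lambda\|\hat v_\lambda\|_{\mathcal Q}^2\le(C+r^2)\lambda.$$
Thus $\hat v_\lambda$ lies in a fixed ball and has loss at most $C\sigma_nn^{-\beta}$. Apply Proposition 2.10 or 2.12. ∎

For the Laplace kernel the prescription is $\lambda\asymp N^{-1/2-1/(4\beta+2m)}$, where $m=d$ in the first setting.

### 2.5. Lower bounds

We finally show that neither the rates nor the required training accuracy can be improved. The first argument is classical [23, 29], once Lemma 2.5 places the hard instances in the model.

**Proposition 2.14.** *In either setting, with $m=d$ in the first, every estimator $\tilde\nu$ based on $N$ samples satisfies, for large $N$,*
$$\sup_\nu\mathbb E\,\mathrm{TV}(\tilde\nu,\nu)\ge cN^{-\frac\beta{2\beta+m}},\qquad\sup_\nu\mathbb E\,W_1(\tilde\nu,\nu)\ge cN^{-\frac{\beta+1}{2\beta+m}},$$
*where $\nu$ ranges over $\{\rho_v:v\in\mathcal Q_{c_0r}\}$.*

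*Proof.* Let $n=n_N$, and fix a nonzero mean-zero $\psi\in C_c^\infty(\mathbb R^m)$. In a fixed coordinate cube, place $J\asymp n^m$ disjointly supported translates $\psi_i$ of $\psi(n\,\cdot)$. For $\epsilon\in\{0,1\}^J$, put
$$\nu_\epsilon=\eta+c_4n^{-\beta}\sum_i\epsilon_i\psi_i(x)\,dx.$$
The perturbation has $H^\beta$ norm at most $Cc_4$. For small $c_4$, Lemma 2.5 shows that all $\nu_\epsilon$ belong to the model.

The Varshamov–Gilbert lemma gives $e^{cJ}$ vectors at pairwise Hamming distance at least $cJ$. The corresponding measures are $c'n^{-\beta}$ apart in TV. They are $c'n^{-\beta-1}$ apart in $W_1$, as the uniformly Lipschitz test function $n^{-1}\sum_i(\epsilon_i-\epsilon_i')\psi_i$ shows. Finally,
$$N\,\mathrm{KL}(\nu_\epsilon\|\eta)\le Cc_4^2Nn^{-2\beta}\le Cc_4^2J.$$
For small $c_4$, Fano's inequality [29] gives both claims. ∎

Matching lower bounds in $L^2$, KL, and $W_2$ follow from the Cauchy–Schwarz and Pinsker inequalities.

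For well-specified targets with $h_S\le1/n_N$ and $1\le\ell\le cn_N$, Proposition 2.10 shows that a training loss of order $\sigma_\ell\ell^{-\beta}$ guarantees an error of order $\ell^{-\beta}$. This relation is sharp at every level.

**Proposition 2.15.** *In the periodic case under Assumption 1.1, let $\nu=\eta$ and $h_S\le1/n_N$. On the event of Main Theorem 1, for every integer $1\le\ell\le cn_N$ there is $v\in\mathcal Q_r^S$ with*
$$\mathcal L(v)\le C\sigma_\ell\ell^{-\beta},\qquad\mathrm{TV}(\rho_v,\nu)\ge c\ell^{-\beta}.$$

*Proof.* Let $g=c_5\ell^{-\beta}\cos(\ell x_1)$, with $c_5$ so small that $v^\dagger=u_g\in\mathcal Q_{c_0r}$. Take $b=0$, $\eta'=\eta^N$, and $\nu'=\nu^N+g$. Then $\nu'-\rho_{v^\dagger}=\nu^N-\nu$, so (2.6) holds for some $n\asymp n_N$. Propositions 2.9 and 2.10 give $v\in\mathcal Q_r^S$ with
$$\|T_v\#\eta^N-\nu^N-g\|_K\le C\sigma_nn^{-\beta},\qquad\|\rho_v-\nu-g\|_{L^2}\le Cn^{-\beta}.$$
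We have $\|g\|_K\le C\sigma_\ell\ell^{-\beta}$, $\sigma_n\le A\sigma_\ell$, and $\|g\|_{L^1}\ge c\ell^{-\beta}$. Both claims follow when $\ell/n$ is small. ∎

In particular, stopping at a loss of order $N^{-1/2}$ can leave an error of order $N^{-\beta/(2\beta+d+1)}$ with the Laplace kernel and $(\log N)^{-\beta/2}$ with the Gaussian kernel. To guarantee the minimax rate, the Laplace loss need only be smaller than $N^{-1/2}$ by a factor of order $n_N^{-1/2}$. The Gaussian loss must be exponentially small in $n_N^2$.

## 3. Conclusion

We showed that KODE with a fixed MMD loss satisfies oracle inequalities in $L^2$ and Wasserstein distance with minimax optimal sampling terms. It also attains the intrinsic Wasserstein rate for targets on unknown submanifolds. Within the classes considered, changing the kernel leaves these rates unchanged but can greatly change the accuracy to which the loss must be minimized.

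Several questions remain open.

1. Our results concern fields that reach the required loss, with the ODE solved exactly. We do not show that gradient descent finds them; see [16] for recent work on optimizing MMD objectives.
2. We treat the Gaussian kernel only on the torus. On a bounded domain, the analogous argument would match polynomial moments, which resolve much finer scales near the boundary. We do not know whether the minimax rate survives there.
3. The velocity kernel has finite smoothness and the reference has compact support. Analytic velocity kernels and Gaussian references would require replacements for Lemma 2.5.
4. The condition on $h_S$ in Main Theorem 2 is crude. It would be useful to know whether the number of inducing points can be governed by the intrinsic dimension as well.
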